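\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}

\begin{document}

\title{A Short Proof of Probabilistic Rounding Error Bounds for Complex-Valued Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of finite-precision massive multiple-input-multiple-output (MIMO) transceivers by Fang, Chen, Chen, and Yin rests on a probabilistic rounding error bound for complex-valued inner products, together with its matrix and mixed-precision versions. In this paper, we prove all three theorems by one short, self-contained argument. We consider conventional multiplication with a fixed summation order and no underflow or overflow. The relative rounding errors are assumed to be independent with mean zero or, more generally, to have mean zero given the earlier errors. First, the Cauchy--Schwarz inequality bounds the error of the whole product by one weighted quadratic mean. Then, this mean is controlled by a single even polynomial. No logarithmic expansion, quoted concentration inequality, or union bound is needed. The error constants are no larger than the original ones, and the failure probability is at most $2e^{-\lambda^2/2}$ in all dimensions, where $\lambda>0$ is the confidence parameter.
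\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-precision} arithmetic makes combining and precoding cheaper in massive multiple-input-multiple-output (MIMO) systems, at the price of rounding errors in long complex-valued sums. Fang, Chen, Chen, and Yin \cite{fang} quantified this price for independent, zero-mean relative errors bounded by the unit roundoff $u$. Their basic result \cite[Theorem 1]{fang} is a probabilistic bound for the computed value $s^{(l)}$ of $s=\mathbf a^H\mathbf d$, where $\mathbf a,\mathbf d\in\mathbb C^n$:
\begin{equation}\label{eq:target}
|s^{(l)}-s|\le\sqrt2\,\gamma_{2n}\|\mathbf a\|_2\|\mathbf d\|_2 .
\end{equation}
Here
\begin{equation}\label{eq:gamma}
\gamma_k=\exp\Big(\lambda\sqrt k\,u+\frac{ku^2}{1-u}\Big)-1,
\end{equation}
and $\lambda>0$ governs the failure probability. Their other two theorems treat matrix products and mixed-precision blocked summation.

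The probabilistic content of \eqref{eq:target} is imported from Higham and Mary \cite{hm}. In that work, each product of rounding factors is turned into a sum by taking logarithms. The size and bias of the summands are estimated by Taylor expansion, Hoeffding's inequality \cite{hoeffding} is applied, and a union bound collects all the products. The authors in \cite{chm} extended this method to mean independent errors. To reach \eqref{eq:target}, the authors in \cite{fang} added a real block embedding and norm inequalities for matrices of absolute values. The failure probability, left implicit in \cite{fang}, comes from \cite[Theorem 3.4]{hm} applied to a $2\times2n$ matrix and a vector, and is at most
\begin{equation}\label{eq:oldprob}
8n\,e^{-\lambda^2(1-u)^2/2}.
\end{equation}

Martingale methods offer a second route for real data. The authors in \cite{iz} avoided the union bound for inner products, but their constant grows like $(1+u)^n$ and does not give \eqref{eq:gamma} when $nu$ is large. The authors in \cite{hi} obtained bounds in terms of partial sums, including for the mixed-precision blocked summation of \cite{bhm}. Their proof uses nested martingale estimates and a second probability parameter.

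Moment methods form a third route. The variance argument of \cite{elarar} is very short, and second-moment results for vectors and matrices appear in \cite{chatelain,sao}. However, Chebyshev's inequality gives a failure probability of order $\lambda^{-2}$ rather than a Gaussian tail. Higher moments of random products were estimated in \cite{huang} through uniform smoothness, where the tail bound for deviations has $2e^2$ in place of $2$ in the denominator of the exponent.

In this paper, we show that an elementary moment argument gives both the constant \eqref{eq:gamma} and the Gaussian tail. Under the model of Sec.~\ref{sec:model}, which includes that of \cite{fang}, the contributions are the following.
\begin{itemize}
\item \textbf{One proof for inner and matrix products.} We prove \cite[Theorems 1 and 2]{fang} from the Cauchy--Schwarz inequality, convexity, the binomial theorem, and Markov's inequality. The key device is the polynomial $(1+x)^t+(1-x)^t$ with $t$ even.
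\item \textbf{Mixed precision from the same lemma.} We obtain \cite[Theorem 3]{fang} with one further triangle inequality, and make its second-order remainder explicit.
\item \textbf{Dimension-free failure probability.} Each of these normwise bounds fails with probability at most $2e^{-\lambda^2/2}$, which is below \eqref{eq:oldprob} for all $n$, $u$, and $\lambda$.
\end{itemize}

\textit{Organization:} Sec.~\ref{sec:model} fixes the model. Uniform and mixed precision are treated in Secs.~\ref{sec:uniform} and \ref{sec:mixed}. Sec.~\ref{sec:disc} compares the proof with earlier ones, and Sec.~\ref{sec:con} concludes.

\textit{Notation:} Matrices and vectors are set in bold. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)^H$ for the conjugate transpose. Computed quantities carry the superscript $(l)$. The least integer not below $x$ is $\lceil x\rceil$.

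\section{System Model}\label{sec:model}
\subsection{Description of the Computation}
Let $\Cm=\A\B$, where $\A\in\mathbb C^{m\times n}$ and $\B\in\mathbb C^{n\times p}$ are fixed, stored matrices. For random data, everything below is understood conditionally on $\A$ and $\B$.

Index the $2mp$ real and imaginary parts of the entries of $\Cm$ by $\nu$. Either part of the $(i,j)$th entry has the form
\begin{equation}\label{eq:real}
c_\nu=\sum_{k=1}^{2n}x_{\nu k}y_{\nu k}.
\end{equation}
Up to order and signs, $\mathbf x_\nu$ lists the real and imaginary parts of row $i$ of $\A$, and $\mathbf y_\nu$ lists those of column $j$ of $\B$. Each pair $(i,j)$ occurs twice, so
\begin{equation}\label{eq:W}
W:=\sum_\nu\|\mathbf x_\nu\|_2^2\|\mathbf y_\nu\|_2^2=2\|\A\|_F^2\|\B\|_F^2 .
\end{equation}
As in \cite{fang}, each $c_\nu$ is evaluated by forming the $2n$ products in \eqref{eq:real} and adding them. Any order and bracketing fixed in advance is allowed.

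\subsection{Floating-Point Arithmetic}
\begin{definition}[\textit{Arithmetic model} {\cite[Sec.~2.2]{higham}}]\label{def:model}
Number the real operations $q=1,2,\ldots$ in order of execution. Operation $q$ returns its exact result multiplied by $1+\delta_q$, where $|\delta_q|\le u_q$ and $u_q\in(0,1)$ is its unit roundoff. Underflow and overflow are excluded.
\end{definition}

\begin{assumption}[\textit{Zero-mean errors}]\label{ass}
The $\delta_q$ in \textit{Definition}~\ref{def:model} are random variables with $\E\{\delta_q\mid\delta_1,\ldots,\delta_{q-1}\}=0$.
\end{assumption}

This is the model of \cite{chm}. It holds in particular for the independent, zero-mean errors assumed in \cite{fang}.

Let $J_{\nu k}$ be the set of operations through which the $k$th term of \eqref{eq:real} passes. It contains one multiplication and at most $2n-1$ additions. By the distributive law,
\begin{equation}\label{eq:expand}
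\begin{aligned}
c_\nu^{(l)}-c_\nu&=\sum_{k=1}^{2n}x_{\nu k}y_{\nu k}\theta_{\nu k},\\
\theta_{\nu k}&=\prod_{q\in J_{\nu k}}(1+\delta_q)-1 .
\end{aligned}
\end{equation}

\section{Complex-Valued Products with Finite-Precision Arithmetic}\label{sec:uniform}
In this section, we first bound an average of the accumulated errors $\theta_{\nu k}$ and then deduce the bounds for products. For $\lambda,\sigma>0$, put
\begin{equation}
\Gamma(\sigma)=\exp(\lambda\sigma+\sigma^2/2)-1 .
\end{equation}
Comparison with \eqref{eq:gamma} shows that $\Gamma(\sqrt k\,u)\le\gamma_k$.

\begin{lemma}[\textit{Quadratic mean of accumulated errors}]\label{lem}
Let $J_\alpha$ be finitely many fixed sets of operations, each with $\sum_{q\in J_\alpha}u_q^2\le\sigma^2$, and let $\theta_\alpha=\prod_{q\in J_\alpha}(1+\delta_q)-1$. Let $w_\alpha\ge0$ be fixed weights with sum one, and set $Z=(\sum_\alpha w_\alpha\theta_\alpha^2)^{1/2}$. Under \textit{Assumption}~\ref{ass},
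\begin{equation}
\mathbb P\{Z>\Gamma(\sigma)\}\le2e^{-\lambda^2/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

The sets in \textit{Lemma}~\ref{lem} may overlap in any way, and their number does not enter the bound. A whole matrix product can therefore be handled at once.

\begin{theorem}[\textit{Complex-valued products}]\label{thm:main}
Let $\Cm=\A\B$ be evaluated as in Sec.~\ref{sec:model}, with unit roundoff $u$ in every operation. Under \textit{Assumption}~\ref{ass}, for each $\lambda>0$, with probability at least $1-2e^{-\lambda^2/2}$,
\begin{equation}\label{eq:main}
\|\Cm^{(l)}-\Cm\|_F\le\sqrt2\,\gamma_{2n}\|\A\|_F\|\B\|_F .
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $W=0$, the error is zero. Otherwise, the weights $w_{\nu k}=\|\mathbf x_\nu\|_2^2\,y_{\nu k}^2/W$ sum to one by \eqref{eq:W}. The Cauchy--Schwarz inequality in \eqref{eq:expand} gives
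\begin{equation}\label{eq:cs}
\|\Cm^{(l)}-\Cm\|_F^2\le\sum_\nu\|\mathbf x_\nu\|_2^2\sum_k y_{\nu k}^2\theta_{\nu k}^2=WZ^2,
\end{equation}
where $Z^2=\sum_{\nu,k}w_{\nu k}\theta_{\nu k}^2$. Since $|J_{\nu k}|\le2n$, \textit{Lemma}~\ref{lem} applies with $\sigma=\sqrt{2n}\,u$, and $\Gamma(\sigma)\le\gamma_{2n}$.
\end{IEEEproof}

\begin{corollary}[\textit{Inner, matrix-vector, and matrix-matrix products}]\label{cor}
Under the hypotheses of \textit{Theorem}~\ref{thm:main}, each of the following holds with probability at least $1-2e^{-\lambda^2/2}$. The computed value of $s=\mathbf a^H\mathbf d$ satisfies \eqref{eq:target}. For $\mathbf v=\A\mathbf d$,
\begin{equation}
\|\mathbf v^{(l)}-\mathbf v\|_2\le\sqrt{2\min(m,n)}\,\gamma_{2n}\|\A\|_2\|\mathbf d\|_2 .
\end{equation}
For $\Cm=\A\B$,
\begin{multline}\label{eq:mm}
\|\Cm^{(l)}-\Cm\|_2\\
\le\sqrt{2\min(m,n)\min(n,p)}\,\gamma_{2n}\|\A\|_2\|\B\|_2 .
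\end{multline}
\end{corollary}
\begin{IEEEproof}
Taking $\A=\mathbf a^H$ and $\B=\mathbf d$ in \eqref{eq:main} gives \eqref{eq:target}. The other two bounds follow from \eqref{eq:main} and $\|\mathbf X\|_2\le\|\mathbf X\|_F\le\sqrt{\operatorname{rank}\mathbf X}\,\|\mathbf X\|_2$.
\end{IEEEproof}

\textit{Corollary}~\ref{cor} contains \cite[Theorems 1 and 2]{fang}. The constant in \eqref{eq:mm} is smaller than the one given there by a factor of $\sqrt2$.

\begin{remark}[\textit{Impact of the number of antennas}]
Maximal ratio combining with $M$ antennas is an inner product of length $n=M$. Take $M=1000$ and $\lambda=3$, the value of $\lambda$ used in the single-user simulations of \cite{fang}. Then \eqref{eq:oldprob} exceeds one and gives no guarantee. By \textit{Corollary}~\ref{cor}, the same error bound holds under \textit{Assumption}~\ref{ass} with probability above $0.977$ for every $M$.
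\end{remark}

\section{Complex-Valued Products with Mixed-Precision Arithmetic}\label{sec:mixed}
\subsection{Mixed-Precision Architecture}
We now turn to the architecture of \cite{fang}, whose summation is of the type studied in \cite{bhm}. The $2n$ terms of \eqref{eq:real} are split into $g=\lceil2n/b\rceil$ blocks of at most $b$ terms. The products and the sums within blocks have unit roundoff $u_l$. The block sums are passed exactly to a higher precision $u_h\le u_l$, in which they are added and the result is kept. We write $\gamma_k^l$ and $\gamma_k^h$ for \eqref{eq:gamma} with $u=u_l$ and $u=u_h$.

\subsection{Rounding Error Analysis}
\begin{theorem}[\textit{Complex-valued products in mixed precision}]\label{thm:mixed}
Let $\Cm=\A\B$ be evaluated by this architecture. Under \textit{Assumption}~\ref{ass}, for each $\lambda>0$, with probability at least $1-2e^{-\lambda^2/2}$,
\begin{equation}\label{eq:mixed}
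\|\Cm^{(l)}-\Cm\|_F\le\sqrt2\,\xi\,\|\A\|_F\|\B\|_F,
\end{equation}
where
\begin{equation}
\xi=(1+u_l)(1+\gamma_{b-1}^l)(1+\gamma_{g-1}^h)-1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mixed}.
\end{IEEEproof}

For fixed $n$, $b$, and $\lambda$, multiplying out gives
\begin{equation}
\xi=u_l+\gamma_{b-1}^l+\gamma_{g-1}^h+O(u_l^2).
\end{equation}
Hence \cite[Theorem 3]{fang} is the case $m=p=1$, $u_h=u_l^2$, and $g=2n/b$. When $u_h=u_l^2$, the first-order term $(1+\lambda\sqrt{b-1})u_l$ does not involve $n$, as observed in \cite{fang}. \textit{Theorem}~\ref{thm:mixed} shows that this remains true at a prescribed confidence level, because $\lambda$ need not grow with $n$.

\section{Comparison and Discussion}\label{sec:disc}
\subsection{Steps That Are Removed}
The proof of \textit{Lemma}~\ref{lem} follows the same plan as the usual proof of Hoeffding's inequality, which is only one ingredient of the route through \cite{hm} and \cite{fang}. The other steps of that route disappear for the following reasons.

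\subsubsection{Logarithms and bias}
Powers of a product already factor, and an even polynomial covers both tails. Thus the errors $\delta_q$ are never replaced by the biased variables $\log(1+\delta_q)$, and no Taylor remainder or bias has to be estimated.

\subsubsection{Union bound}
A normwise estimate needs only an average of the $\theta_{\nu k}^2$, not their maximum. Our polynomial is convex in $x^2$, so the averaging costs nothing.

\subsubsection{Separate reductions}
The single line \eqref{eq:cs} serves all three theorems of \cite{fang}. It replaces the block matrix, the computation of its spectral norm, and the inequalities for matrices of absolute values. It also replaces the separate expansion for mixed precision.

\subsection{Origin of the Ingredients}
The expansion \eqref{eq:expand} is standard \cite[Ch.~3]{higham}, and the chord bound \eqref{eq:chord} is the one used by Hoeffding \cite{hoeffding}. Bounding a moment of each $\theta_{\nu k}$ and then combining the terms is the method of \cite{elarar}, which corresponds to degree $t=2$ below. The estimate $\E\{(1+\tilde\theta)^t\}\le e^{t(t-1)\sigma^2/2}$ in Appendix~\ref{app:lem} is a scalar case of \cite[Theorem 5.1]{huang}. We reprove it by the termwise comparison familiar from the even-moment Khintchine and Bonami inequalities. What we have not found in earlier work is the use of $(1+x)^t+(1-x)^t$ to turn this growth estimate into a two-sided bound for all the terms together.

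\subsection{Scope}
Like the three theorems of \cite{fang}, our results are normwise forward error bounds for products. They do not bound all the $\theta_{\nu k}$ simultaneously, so they do not replace the componentwise backward error analysis of \cite{hm}. The zero-forcing analysis and the achievable-rate estimates of \cite{fang} need further arguments and are not treated here. Finally, \textit{Assumption}~\ref{ass} is a model, which deterministic rounding need not obey.

\section{Conclusions}\label{sec:con}
We have proved the three rounding error theorems of \cite{fang} from one application of the Cauchy--Schwarz inequality and one elementary lemma. Under the zero-mean error model, the argument covers every fixed summation order, keeps or improves the error constants, and gives a failure probability that does not depend on the dimensions.

\appendices
\section{Proof of \textit{Lemma} \ref{lem}}\label{app:lem}
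Let $t=2\lceil\lambda/(2\sigma)\rceil$, so that $t\ge2$ is even and
\begin{equation}\label{eq:t}
(t-2)\sigma<\lambda\le t\sigma .
\end{equation}
The polynomial
\begin{equation}
F(x)=(1+x)^t+(1-x)^t=2\sum_{r=0}^{t/2}\binom t{2r}x^{2r}
\end{equation}
is convex in $x$, and also convex as a function of $x^2\ge0$. By the second property,
\begin{equation}\label{eq:jensen}
(1+Z)^t\le F(Z)\le\sum_\alpha w_\alpha F(\theta_\alpha).
\end{equation}

Fix $\alpha$. Let $\varepsilon_q$ be independent uniform signs, independent of the errors, and put $\tilde\theta=\prod_{q\in J_\alpha}(1+u_q\varepsilon_q)-1$. Then
\begin{align}
\E\{F(\theta_\alpha)\}
&\overset{(a)}{\le}\E\{F(\tilde\theta)\}
\overset{(b)}{\le}2\,\E\{(1+\tilde\theta)^t\}\notag\\
&=2\prod_{q\in J_\alpha}\sum_{r=0}^{t/2}\binom t{2r}u_q^{2r}
\overset{(c)}{\le}2e^{t(t-1)\sigma^2/2}.\label{eq:moment}
\end{align}

For $(a)$, replace $\delta_q$ by $u_q\varepsilon_q$, one index at a time, from last to first. The product is affine in $\delta_q$, so $F$ of the product minus one is a convex function $f(\delta_q)$ and lies below its chord:
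\begin{equation}\label{eq:chord}
f(\delta_q)\le\frac{f(u_q)+f(-u_q)}2+\frac{f(u_q)-f(-u_q)}{2u_q}\,\delta_q .
\end{equation}
The slope depends only on earlier errors and on the signs, so the last term has mean zero by \textit{Assumption}~\ref{ass}. Hence $\E\{f(\delta_q)\}\le\E\{f(u_q\varepsilon_q)\}$.

For $(b)$, the right side minus the left side equals $2\sum_{k\text{ odd}}\binom tk\E\{\tilde\theta^k\}$. This is nonnegative because $\tilde\theta$ is a polynomial in the signs with nonnegative coefficients, and every monomial in the signs has mean $0$ or $1$.

For $(c)$, use $\binom t{2r}\le[t(t-1)]^r/(2^r\,r!)$ and sum the exponential series.

Finally, Markov's inequality with \eqref{eq:jensen} and \eqref{eq:moment} yields
\begin{align}
\mathbb P\{Z>\Gamma(\sigma)\}
&\le2e^{t(t-1)\sigma^2/2}\,e^{-t(\lambda\sigma+\sigma^2/2)}\notag\\
&=2e^{-t\sigma[\lambda-(t-2)\sigma/2]}\le2e^{-\lambda^2/2},
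\end{align}
where the last step uses \eqref{eq:t}. This proves \textit{Lemma}~\ref{lem}.

\section{Proof of \textit{Theorem} \ref{thm:mixed}}\label{app:mixed}
We may again assume $W>0$. Inequality \eqref{eq:cs} does not depend on the precisions, so it suffices to show that $Z\le\xi$ with the stated probability.

Define $\theta'_{\nu k}$ and $Z'$ like $\theta_{\nu k}$ and $Z$, with the multiplication removed from each $J_{\nu k}$. If $\delta$ is the error of that multiplication, then $\theta_{\nu k}=\delta+(1+\delta)\theta'_{\nu k}$, so $|\theta_{\nu k}|\le u_l+(1+u_l)|\theta'_{\nu k}|$. The triangle inequality for the weighted Euclidean norm gives
\begin{equation}
1+Z\le(1+u_l)(1+Z').
\end{equation}
Each remaining set has at most $b-1$ low-precision and $g-1$ high-precision additions. Apply \textit{Lemma}~\ref{lem} to $Z'$ with $\sigma^2=(b-1)u_l^2+(g-1)u_h^2$, which is positive since $bg\ge2$. As $\sigma\le\sqrt{b-1}\,u_l+\sqrt{g-1}\,u_h$, with probability at least $1-2e^{-\lambda^2/2}$ we have
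\begin{equation}
1+Z'\le e^{\lambda\sigma+\sigma^2/2}\le(1+\gamma_{b-1}^l)(1+\gamma_{g-1}^h).
\end{equation}
On this event $Z\le\xi$, and \eqref{eq:mixed} follows.

\begin{thebibliography}{12}
\bibitem{fang} Y.~Fang, L.~Chen, Y.~Chen, and H.~Yin, ``Finite-precision arithmetic transceiver for massive MIMO systems,'' arXiv:2401.13442, 2024.
\bibitem{hm} N.~J. Higham and T.~Mary, ``A new approach to probabilistic rounding error analysis,'' \emph{SIAM J. Sci. Comput.}, vol.~41, no.~5, pp.~A2815--A2835, 2019.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\bibitem{chm} M.~P. Connolly, N.~J. Higham, and T.~Mary, ``Stochastic rounding and its probabilistic backward error analysis,'' \emph{SIAM J. Sci. Comput.}, vol.~43, no.~1, pp.~A566--A585, 2021.
\bibitem{iz} I.~C.~F. Ipsen and H.~Zhou, ``Probabilistic error analysis for inner products,'' arXiv:1906.10465, 2019.
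\bibitem{hi} E.~Hallman and I.~C.~F. Ipsen, ``Precision-aware deterministic and probabilistic error bounds for floating point summation,'' arXiv:2203.15928, 2022.
\bibitem{bhm} P.~Blanchard, N.~J. Higham, and T.~Mary, ``A class of fast and accurate summation algorithms,'' \emph{SIAM J. Sci. Comput.}, vol.~42, no.~3, pp.~A1541--A1557, 2020.
\bibitem{elarar} E.-M. El~Arar, D.~Sohier, P.~de~Oliveira~Castro, and E.~Petit, ``Stochastic rounding variance and probabilistic bounds: A new approach,'' arXiv:2207.10321, 2022.
\bibitem{chatelain} Y.~Chatelain and P.~de~Oliveira~Castro, ``Stochastic rounding in low-precision transformer inference: A variable-precision emulation study of a small GPT-2,'' arXiv:2610.01889, 2026.
\bibitem{sao} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal, ``A second-moment theory for floating-point reduction trees,'' arXiv:2607.18758, 2026.
\bibitem{huang} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward, ``Matrix concentration for products,'' arXiv:2003.05437, 2020.
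\bibitem{higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. Philadelphia, PA, USA: SIAM, 2002.
\end{thebibliography}

\end{document}
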